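# Robust at Small Margins: A Dimension-Free Lower Bound for Every Quantum Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure limits how robust a quantum classifier can be. We prove a converse that limits how vulnerable it can be. Take any distribution of $n$-pixel images with Gaussian pixel noise $\sigma\le1$, encode each pixel in a qubit, and classify with an arbitrary measurement. Outside a small fraction of the data, every input classified with margin at least $\delta$ keeps its label under all pixel perturbations up to a Euclidean radius $\Omega(\sigma/\log(2/\delta))$, independently of $n$. Previous general guarantees are linear in $\delta$. For small margins we determine the worst-case radius up to absolute constants: it is $\sigma\max\{1/n,\ \log(2/\sigma)/\log(1/\delta)\}$. The method extends to entangled data. It gives a radius independent of system size for shallow circuits, and an inverse-polynomial radius for circuits of any depth and Gibbs states at any fixed temperature, even when the margin is exponentially small.

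## I. Introduction

Liu and Wittek [1] showed that classifiers of Haar-random states can be fooled by perturbations that are exponentially small in the number of qubits. Liao, Convy, Huggins and Whaley [2] argued that practical quantum machine learning (QML) should be judged on other data, namely images produced by a generative model and encoded in product states. For such data they found a much milder obstruction, at the scale $1/\sqrt n$ for $n$ qubits.

Both results are upper bounds on robustness. As Ref. [2] points out, an actual classifier could be far more vulnerable than the bound requires. That work asks how far QML models fall below the bound, and whether naturally occurring quantum data are robust. Answering these questions requires lower bounds.

The available general lower bounds come from the margin, the gap between the two largest confidences. A prediction with margin $\delta$ survives perturbations of size proportional to $\delta$ [3–6]. Margins in QML are often small, however. A classifier read out with $S$ shots can operate at $\delta\approx S^{-1/2}$, and its guaranteed radius is then only $S^{-1/2}$.

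We show that the true radius is exponentially larger as a function of the margin. For the encodings of Ref. [2], on any images carrying a fixed amount of Gaussian noise, it is $\Omega(1/\log S)$ outside a small fraction of the data. This holds for every quantum classifier, whatever its depth, entanglement or training, and for every number of qubits. At noise level $n^{-1/2}$, every classifier with inverse-polynomial margins has robustness $\Omega(1/\sqrt n)$. The scale identified in Ref. [2] thus becomes a guarantee.

The proof has two parts. First, adversarial risk is controlled by how fast the average logarithm of the margin grows when the input is moved in an imaginary direction. Second, for a product encoding this growth has a bound that depends on neither the measurement nor the number of qubits.

Section II gives the setting and related work. Section III explains why the margin alone cannot give the result. Section IV states the theorems, and Section V summarizes them and their limits. The proofs are in the appendices.

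## II. Background

### A. Quantum Adversarial Attacks

An input $u\in\mathbb R^n$ is represented by a finite-dimensional state $\rho(u)$. A quantum classifier consists of a channel $\mathcal E$ and a POVM $\{\Pi_l\}$, with confidences $p_l(u)=\operatorname{tr}(\mathcal E(\rho(u))\Pi_l)$. The prediction $h(u)$ is the label of largest confidence, with ties broken in a fixed order. The margin $m(u)$ is the difference between the two largest confidences.

**Definition 1.** The prediction-change risk at radius $\epsilon$ and margin $\delta\in[0,1]$ is
$$R_{\epsilon,\delta}(h)=\Pr_u\big[m(u)\ge\delta\ \text{ and }\ h(v)\ne h(u)\text{ for some }v\text{ with }\|v-u\|_2\le\epsilon\big].$$

The usual prediction-change risk is $R_{\epsilon,0}$, and
$$R_{\epsilon,0}\le R_{\epsilon,\delta}+\Pr[m(u)<\delta].\tag{1}$$
The adversary knows $u$ and the classifier, and has unlimited computing power.

We state our results for two labels. Then $m=|f|$, where
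$$f(u)=\operatorname{tr}(O\rho(u)),\qquad O=\mathcal E^*(\Pi_1-\Pi_2),\qquad\|O\|\le1.\tag{2}$$
A change of label between $u$ and $v$ forces a zero of $f$ on the segment joining them. For $K$ labels, apply the results to each difference $p_l-p_{l'}$. The upper bounds on the risk are then multiplied by $\binom K2$.

### B. Data and Encoding

**Definition 2.** A distribution on $\mathbb R^n$ is *$\sigma$-smoothed* if it is the law of $g(z)+\sigma w$, where $g(z)$ is an arbitrary random vector and $w\sim\mathcal N(0,I_n)$ is independent of it.

This is the model of smoothed analysis [7]. It includes any generator followed by Gaussian pixel noise, with no regularity assumed of $g$. The noise is part of the data: it is drawn once, and the adversary sees it before attacking. Pixel values are not clipped. A $\sigma$-smoothed distribution is also $\sigma'$-smoothed for every $\sigma'\le\sigma$, so upper limits on $\sigma$ below lose no generality.

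The qudit encoding used in Ref. [2] maps $u$ to $\bigotimes_i|\psi(u_i)\rangle$, where
$$|\psi(a)\rangle=\sum_{j=0}^{d-1}\binom{d-1}{j}^{1/2}\cos^{d-1-j}\!\Big(\frac{\pi a}2\Big)\sin^{j}\!\Big(\frac{\pi a}2\Big)|j\rangle.\tag{3}$$
The case $d=2$ is the qubit encoding. An attack is *in-distribution* if it replaces an encoded state by another encoded state. Such an attack, with trace norm at most $\epsilon\le1$, is a pixel attack of norm at most $\epsilon/(2\sqrt{d-1})$ (Appendix A). Our lower bounds for this encoding therefore also hold in trace norm.

### C. Hermite Expansions

Throughout, $X$ and $Y$ are independent standard Gaussian vectors. Let $P_\alpha$ be the orthonormal Hermite polynomials, and write $\hat F(\alpha)=\mathbb E[P_\alpha(X)F(X)]$. Set
$$Z_s=X\cosh s+iY\sinh s.$$
An entire function has *exponential type* if it is bounded by $Me^{M\|z\|}$ for some $M$. For such a function, scalar or vector valued,
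$$\mathbb E\|F(Z_s)\|^2=\sum_\alpha(\cosh 2s)^{|\alpha|}\|\hat F(\alpha)\|^2.\tag{4}$$
This standard identity is verified in Appendix A. The letters $c$ and $C$ denote positive absolute constants.

### D. Related Work

The upper bound of Ref. [2] builds on the Gaussian isoperimetric argument of Fawzi, Fawzi and Fawzi [8]. Lower bounds from the confidences were obtained by Weber et al. [3] and by Guan, Fang and Ying [4], and Lipschitz bounds by Berberich et al. [5]. Dowling et al. [6] obtain robustness independent of $n$ when training produces a constant margin. For binary classifiers these radii all vanish linearly with the margin. Randomized smoothing and its quantum versions [9–11] obtain certificates by adding noise after the attack, which changes the classifier. We leave the classifier unchanged.

Lotz [12] bounds the volume near a real algebraic set in terms of its degree and the dimension, and Lezeau and Lotz [13] extend this approach to neural networks. The function (2) can have degree of order $n$, so bounds based on its degree are not dimension-free. The rotation $X\cos\theta+Y\sin\theta$ in our proof is taken from Kane's work on the Gaussian surface area of polynomial threshold functions [14]. That $\log(1/|f|)$ can replace the degree for a bounded analytic function is familiar from sublevel-set estimates [15].

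Huang, Chen and Preskill [16] and Chen et al. [17] showed that bounded observables on random product states have low-degree approximations in mean square. Our Proposition 2 is a result of this kind. It concerns Hermite degree, allows any local dimension, and gives a decay rate that improves as $\sigma\to0$. Its proof uses tensorization in the manner of quantum maximal correlation [18]. Mean-square approximation does not by itself control the worst point of a ball, and Proposition 1 supplies that step.

## III. Problems with Margin Certificates

For the qubit encoding, $|f(u)-f(v)|\le\pi\|u-v\|_2$. This certifies the radius $\delta/\pi$. Three examples show what any improvement must use.

First, Lipschitz continuity is not enough. The function $2\delta\sin(u_1/\delta)$ has Lipschitz constant $2$ and margin at least $\delta$ on two thirds of each period. Every point is within $\pi\delta/2$ of its decision boundary.

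Second, the data must satisfy some condition. A generator, even a Lipschitz one, can place all its outputs at distance about $\delta$ from the boundary of a given classifier.

Third, the attack must be constrained. If arbitrary states are allowed, a prediction of margin $\delta$ is reversed by mixing in an $O(\delta)$ fraction of a state that confidently has the other label [2].

We therefore consider measurements on encoded states, smoothed data, and attacks on the encoded input.

## IV. Classifications on Smoothed Distributions

### A. Distance to the Decision Boundary

The first ingredient bounds the probability of being close to a zero of one analytic function while its value dominates that of another.

**Proposition 1.** *Let $A,B$ be entire functions of exponential type on $\mathbb C^n$. Put $U=\ln(|A|^2+|B|^2)$, assume that $U(X)$ is integrable, and let $\Phi(s)=\mathbb E\,U(Z_s)$. Then for all $\epsilon,s>0$,*
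$$\Pr\big[|A(X)|\ge|B(X)|\text{ and }A\text{ has a real zero within distance }\epsilon\text{ of }X\big]\le\frac\epsilon s\Big(3+2[\Phi(s)-\Phi(0)]\Big).$$

The proof is in Appendix B. A nearby zero, in any direction, raises the local complex average of $U$ by a constant. The total increase is a convex function of $s$, so it can be bounded at a convenient larger scale. No union bound over attack directions is needed.

Take $A=F$ and $B=\delta\in(0,1]$, and suppose that $\mathbb E|F(Z_s)|^2\le e^{D}$ with $D\ge0$. Jensen's inequality gives $\Phi(s)\le D+\ln2$, while $\Phi(0)\ge2\ln\delta$. Hence
$$\Pr\big[|F(X)|\ge\delta,\ \operatorname{dist}(X,\{F=0\})\le\epsilon\big]\le\frac\epsilon s\Big(4.4+2D+4\ln\frac1\delta\Big).\tag{5}$$

### B. Robustness of Product Encodings

Call a map $\psi$ from $\mathbb R$ to unit vectors *$\kappa$-analytic* if it extends to an entire function of exponential type with
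$$\|\psi(a+iy)\|^2\le2e^{\kappa^2y^2}\qquad(a,y\in\mathbb R).$$
For the encoding (3) the left side equals $\cosh^{d-1}(\pi y)$, so we may take $\kappa=\pi\sqrt{(d-1)/2}$.

Using this growth bound on each site separately gives an exponent $D$ that grows linearly with $n$. The second ingredient shows that one can take $D=0$.

**Proposition 2.** *Let $\Psi(u)=\bigotimes_{i=1}^n\psi_i(u_i)$ with each $\psi_i$ $\kappa$-analytic, and let $0<\kappa\sigma\le1/32$. For any $u_0\in\mathbb R^n$ and any Hermitian $O$ with $\|O\|\le1$, the function $F(x)=\langle\Psi(u_0+\sigma x)|O|\Psi(u_0+\sigma x)\rangle$ satisfies*
$$\sum_\alpha(16\kappa\sigma)^{-|\alpha|}\hat F(\alpha)^2\le1.$$

The proof is in Appendix C. Physically, nearby pixel values give overlapping states. A measurement, however entangled, can then correlate only exponentially weakly with a high-degree function of the noise.

Together the two propositions give the main result.

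**Theorem 1.** *Let the data be $\sigma$-smoothed with $0<\sigma\le1/\sqrt{d-1}$ and encoded by Eq. (3). Put $\Lambda=2/(\sigma\sqrt{d-1})$. Every binary quantum classifier satisfies, for all $\epsilon>0$ and $\delta\in[0,1]$,*
$$R_{\epsilon,\delta}(h)\le\frac{C\epsilon}{\sigma}\,\min\Big\{1+\frac{\ln(1/\delta)}{\ln\Lambda},\ \ n(d-1)\Big\}.\tag{6}$$

The proof is in Appendix D, and gives $C=1000$. The first term of the minimum does not involve $n$. The second applies even when $\delta=0$, so no classifier of these data is exponentially vulnerable to pixel attacks at inverse-polynomial $\sigma$.

Theorem 1 can also be read as a cost of vulnerability. Suppose a constant fraction of the inputs can be attacked at radius $\epsilon\ll\sigma$. Then most of those inputs have margin $e^{-\Omega(\sigma/\epsilon)}$, and a majority vote needs exponentially many shots to read their labels at all.

**Corollary 1.** *Use the qubit encoding with $\sigma\le1$. Let $a>0$ and $\gamma\in(0,1)$, and suppose that $\Pr[m(u)<n^{-a}]\le\gamma/2$. Then the prediction-change risk is at most $\gamma$ at radius*
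$$\epsilon=\frac{c\gamma\sigma}{1+a\ln n/\ln(2/\sigma)},$$
*both in pixel norm and in trace norm for in-distribution attacks. For fixed $a$ and $\gamma$, this radius is $\Omega(1/\log n)$ when $\sigma$ is constant and $\Omega(1/\sqrt n)$ when $\sigma=n^{-1/2}$.*

This follows from Eqs. (1) and (6). To compare it with the upper bound, let $z$ be standard Gaussian and let $g$ be $O(\sigma)$-Lipschitz in the Euclidean norm. Theorem 2 of Ref. [2] then limits the robustness of any balanced classifier to $O(\sigma)$. Every classifier in Corollary 1 comes within a factor $O(\log n)$ of this limit. It comes within a constant factor when $\sigma=n^{-\Omega(1)}$.

The dependence of Theorem 1 on $n$, $\sigma$ and $\delta$ is optimal.

**Theorem 2.** *For the qubit encoding, let $\epsilon^*(n,\sigma,\delta)$ be the supremum of the radii at which $R_{\epsilon,\delta}(h)\le1/2$ for every binary quantum classifier and every $\sigma$-smoothed distribution. If $0<\sigma\le1$ and $0\le\delta\le(\sigma/2)^{10}$, then*
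$$\epsilon^*(n,\sigma,\delta)=\Theta\Big(\sigma\max\Big\{\frac1n,\ \frac{\ln(2/\sigma)}{\ln(1/\delta)}\Big\}\Big),$$
*with absolute implied constants.*

The proof is in Appendix E. A Pauli string of suitable length is, up to a constant, the most vulnerable quantum classifier.

### C. Robustness on Entangled Quantum Data

Now let $u$ be a vector of gate angles or couplings that determines a many-body state, and let the adversary perturb these parameters. We consider three families. In each, $b>0$ bounds the strength with which one parameter acts.

* **Circuits.** A unitary circuit acts on $|0\cdots0\rangle$. Each gate is either fixed or of the form $e^{-iu_iH}$. For each $i$, the norms of the generators $H$ multiplying $u_i$ sum to at most $b$.
* **Dynamics.** A fixed pure state evolves for a finite time under a piecewise continuous Hamiltonian $H_0(t)+\sum_iu_iH_i(t)$, with $\int\|H_i(t)\|\,dt\le b$ for $i\ge1$. This family includes the circuits.
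* **Gibbs states.** Here $\rho(u)\propto\exp[-\beta(H_0+\sum_iu_iH_i)]$, with $\beta\|H_i\|\le b$ for $i\ge1$.

For a circuit, the *cone* of $u_i$ consists of the gates containing $u_i$ and all gates in their causal past. Let $\chi$ be a number of groups into which the parameters can be divided so that, within each group, the cones act on disjoint sets of qubits.

**Theorem 3.** *Let $u\in\mathbb R^n$ be $\sigma$-smoothed, let $0<\delta\le1$, and put $L=\ln(e/\delta)$. Every binary quantum classifier satisfies the following bounds.*

*(a) For circuits,*
$$R_{\epsilon,\delta}(h)\le C\epsilon\,(b+1/\sigma)\sqrt\chi\,L.$$

*(b) For dynamics and for Gibbs states,*
$$R_{\epsilon,\delta}(h)\le C\epsilon\,\big(b\sqrt{nL}+L/\sigma\big).$$

*For circuits these bounds are jointly optimal. If $b=\sigma=1$, $6\le L\le n$ and $1\le\chi\le n$, the worst-case radius at risk $1/2$ is*
$$\Theta\big(\max\{1/(\sqrt\chi\,L),\ 1/\sqrt{nL}\}\big).$$

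The proof is in Appendix F. Consider a depth-$t$ nearest-neighbor circuit on a lattice of fixed dimension $k$, with each parameter used once. Greedy coloring gives $\chi=O(t^{k+1})$, so the radius in (a) is independent of the system size.

Part (b) assumes neither locality nor a spectral gap. It remains informative at margins $2^{-O(N)}$ on $N$ qubits, which is the scale of the margins on Haar-random states. For constant $b$ and $\sigma$, it then gives a radius $\Omega(1/(\sqrt{nN}+N))$ in the parameters.

## V. Discussion

Table I compares our bounds with the margin certificate.

| Data | Margin certificate | This work |
|---|---|---|
| Qubit encoding | $\delta$ | $\max\{1/L,\ 1/n\}$ |
| Circuits with $\chi$ groups | $\delta/\sqrt\chi$ | $\max\{1/(\sqrt\chi L),\ 1/(\sqrt{nL}+L)\}$ |
| Dynamics and Gibbs states | $\delta/\sqrt n$ | $1/(\sqrt{nL}+L)$ |

*Table I. Guaranteed Euclidean radius, up to constants, for fixed $b$ and $\sigma$, with $L=\ln(e/\delta)$. The middle column holds at every input of margin at least $\delta$. The last column holds at such inputs outside a set of any fixed small probability.*

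Small margins are usually counted as a source of both measurement cost and adversarial vulnerability. On smoothed data, under attacks on the input, the two effects have very different sizes. The number of shots grows as $\delta^{-2}$, while the vulnerability grows at most as $\log(1/\delta)$. Classical Gaussian smoothing also forces exponential Hermite decay, so Eq. (5) applies to it as well. With a product encoding the decay is automatic for every measurement.

The results have several limits. They bound the fraction of vulnerable inputs and do not certify a given input. They concern the stability of predictions and say nothing about accuracy. The constants are large, so the gain over the margin certificate is asymptotic. Finally, arbitrary perturbations of the state require a defense such as projection onto the nearest encoded state, which retains half of the in-distribution radius [2, 8].

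It would be useful to extend Theorem 1 to clipped and non-Gaussian noise. It also remains open whether the factor $\sqrt n$ in Theorem 3(b) can be removed for local Hamiltonians at short times or high temperatures.

## Appendix A: Two Elementary Facts

**Distances.** For the encoding (3),
$$\|\rho(u)-\rho(v)\|_1=2\Big(1-\prod_i\cos^{2(d-1)}\frac{\pi(u_i-v_i)}2\Big)^{1/2}.$$
The state has period $2$ in each pixel, so we may choose $v$ with $|u_i-v_i|\le1$. Put $y=\pi^2(d-1)\|u-v\|_2^2/4$. Since $1-x^2\le\cos^2x\le e^{-x^2}$ for $|x|\le\pi/2$, the trace norm lies between $2\sqrt{1-e^{-y}}$ and $2\sqrt y$. If it is at most $1$, then $y\le\ln(4/3)$, and so it is at least $\sqrt{2y}\ge2\sqrt{d-1}\,\|u-v\|_2$.

**Proof of Eq. (4).** For real vectors $a,a'$, a Gaussian integral gives
$$\mathbb E\big[e^{a\cdot Z_s-\|a\|^2/2}\,e^{a'\cdot\overline{Z_s}-\|a'\|^2/2}\big]=e^{(\cosh2s)\,a\cdot a'}.$$
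Comparing coefficients shows that the $P_\alpha(Z_s)$ are orthogonal, with squared norms $(\cosh2s)^{|\alpha|}$. This proves Eq. (4) for polynomials.

If $F$ has exponential type, Cauchy's estimates bound all its Taylor polynomials by a single function $Me^{M\|z\|}$. They therefore converge to $F$ in $L^2$ under the laws of both $X$ and $Z_s$. By the polynomial case, their Hermite coefficients form a Cauchy sequence in the weighted norm of Eq. (4). Its limit is $\hat F$, so the identity passes to the limit. ∎

## Appendix B: Proof of Proposition 1

We use the standard fact that $\ln(|a|^2+|a'|^2)$ is subharmonic, or identically $-\infty$, whenever $a$ and $a'$ are holomorphic functions of one variable. Since $U(z)\le M(1+\|z\|)$ for some $M$, all the averages below are defined and can be interchanged.

Let $G=Y'+iY$, where $Y'$ is a further independent standard Gaussian vector. The law of $G$ is invariant under multiplication by a phase. The sub-mean inequality therefore gives
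$$\mathbb E\,U(x+rG)\ge U(x)\qquad(x\in\mathbb R^n,\ r\ge0).\tag{B1}$$
Also, $X+G\sinh s$ has the same law as $Z_s$. In particular $\Phi(s)$ is finite and $\Phi(s)\ge\Phi(0)$.

**Step 1: a nearby zero raises the average.** Suppose that $U(x)>-\infty$, that $|A(x)|\ge|B(x)|$, and that $A(x+t_0e)=0$ for a real unit vector $e$ and some $0\le t_0\le\epsilon$. Then $A(x)\ne0$, so $t_0>0$.

Write $G=\xi e+G_\perp$ with $\xi=e\cdot G$. The two parts are independent, and each has a phase-invariant law. Averaging over the phase of $G_\perp$ gives
$$\mathbb E\,U(x+rG)\ge\mathbb E\,U(x+r\xi e).\tag{B2}$$

For $R>t_0$, consider the Blaschke factor
$$\omega(t)=\frac{R(t-t_0)}{R^2-t_0t}.$$
It has modulus $1$ on $|t|=R$, and $|\omega(0)|=t_0/R$. The quotient $A(x+te)/\omega(t)$ is entire. Hence
$$\ln\big(|A(x+te)/\omega(t)|^2+|B(x+te)|^2\big)$$
is subharmonic and agrees with $U(x+te)$ on $|t|=R$. The mean of $U(x+te)$ on that circle is therefore at least
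$$\ln\big(|A(x)|^2R^2/t_0^2\big)\ge U(x)+\ln\frac{R^2}{2\epsilon^2},$$
where we used $|A(x)|\ge|B(x)|$. For $R\le t_0$ the last logarithm is negative, so the bound by the right side follows from the sub-mean inequality.

Take $r=3\epsilon$ and $R=r|\xi|$. The variable $|\xi|^2/2$ is exponential with mean $1$, so its expected logarithm is $-0.577\ldots$. With Eq. (B2) we obtain
$$\mathbb E\,U(x+3\epsilon G)-U(x)\ge\ln9-0.578>\tfrac32.\tag{B3}$$

Let $p$ be the probability in the proposition, and define $s_\epsilon$ by $\sinh s_\epsilon=3\epsilon$. Average over $x$, using Eq. (B3) on the event in question and Eq. (B1) elsewhere. This gives
$$\tfrac32\,p\le\Phi(s_\epsilon)-\Phi(0).\tag{B4}$$

**Step 2: $\Phi$ is convex.** For almost every $(X,Y)$, the function $\zeta\mapsto U(X\cos\zeta+Y\sin\zeta)$ is subharmonic and $2\pi$-periodic. Its average over real translations is subharmonic and depends only on $\operatorname{Im}\zeta$. It is therefore convex in $\operatorname{Im}\zeta$. For $\zeta=\theta+is$,
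$$X\cos\zeta+Y\sin\zeta=(X\cos\theta+Y\sin\theta)\cosh s+i(Y\cos\theta-X\sin\theta)\sinh s,$$
which has the law of $Z_s$ for every $\theta$. Thus $\Phi$ is an expectation of convex functions.

**Step 3: conclusion.** Note that $s_\epsilon\le3\epsilon$. If $s_\epsilon\le s$, convexity and Eq. (B4) give
$$p\le\frac23\,\frac{s_\epsilon}s\,[\Phi(s)-\Phi(0)]\le\frac{2\epsilon}s\,[\Phi(s)-\Phi(0)].$$
If $s_\epsilon>s$, then $3\epsilon/s>1\ge p$. The stated bound holds in both cases. ∎

## Appendix C: Proof of Proposition 2

All $L^2$ spaces here carry the standard Gaussian measure, and $\|\cdot\|_p$ denotes a Schatten norm.

**Step 1: removing the observable.** Let $\varphi(x)=\Psi(u_0+\sigma x)$, with components $\varphi_k(x)$. Define a map $V$ from the state space to $L^2$ by $V|k\rangle=\varphi_k$, and put $\eta=VV^\dagger$. This operator is positive, has finite rank and trace $1$, and its range consists of bounded functions.

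Let $q$ be a real polynomial, acting by multiplication. Then $\mathbb E[qF]=\operatorname{tr}(O^{T}V^\dagger qV)$. The polar decomposition of $V$ and Hölder's inequality, with $\|\eta^{1/4}\|_4=1$, give
$$|\mathbb E[qF]|\le\|V^\dagger qV\|_1=\|\eta^{1/2}q\,\eta^{1/2}\|_1\le\|\eta^{1/4}q\,\eta^{1/4}\|_2=Q(q,q)^{1/2},\tag{C1}$$
where
$$Q(q,q')=\operatorname{tr}(\eta^{1/2}q\,\eta^{1/2}q').$$
The form $Q$ is symmetric and positive semidefinite. It describes the correlation between the input and the outcome of the pretty good measurement [19]. Since $\varphi$ is a product, $\eta$ and $Q$ are tensor products of their one-site versions.

**Step 2: one site.** Take $n=1$ and put $t=2\kappa\sigma\le1/16$. We claim that
$$Q(q,q)\le\sum_{j\ge0}(8t)^j\,\hat q(j)^2.\tag{C2}$$
Because $\|\varphi(x)\|=1$, we have $Q(1,q)=\operatorname{tr}(\eta q)=\mathbb Eq$. Thus $Q(1,1)=1$ and $Q(1,P_j)=0$ for $j\ge1$. It remains to bound $Q(P_j,P_j)$.

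Apply Eq. (4) to $\varphi$ with $\cosh2s=t^{-2}$, so that $\sinh^2s\le1/(2t^2)$. By $\kappa$-analyticity,
$$\sum_jt^{-2j}\|\hat\varphi(j)\|^2\le2\,\mathbb Ee^{Y^2/8}=\frac4{\sqrt3}=:M.$$
Define $T$ on $L^2$ by $TP_j=t^jP_j$. For any $v\in L^2$, the Cauchy–Schwarz inequality gives
$$\langle v,\eta v\rangle=\Big\|\sum_j\hat v(j)\,\overline{\hat\varphi(j)}\Big\|^2\le M\langle v,T^2v\rangle.$$
The square root is operator monotone, so $\eta^{1/2}\le M^{1/2}T$. It follows that $\eta^{1/4}=M^{1/4}T^{1/2}W$ for a contraction $W$.

The operator $P_jT^{1/2}$ is Hilbert–Schmidt, because the $L^2$ norm of $P_jP_a$ grows only polynomially in $a$. Therefore
$$Q(P_j,P_j)\le M\|T^{1/2}P_jT^{1/2}\|_2^2=M\sum_{a,a'}t^{a+a'}\big(\mathbb E[P_aP_jP_{a'}]\big)^2.$$
By the Hermite product formula, the expectation vanishes unless $j=k+l$, $a=k+r$ and $a'=l+r$ for nonnegative integers $k,l,r$. In that case its square is $\binom jk\binom{k+r}r\binom{l+r}r$. Since $\sum_r\binom{k+r}rt^r=(1-t)^{-k-1}$,
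$$Q(P_j,P_j)\le Mt^j\sum_{k+l=j}\binom jk\sum_{r\ge0}t^{2r}\binom{k+r}r\binom{l+r}r\le\frac M{(1-t)^2}\Big(\frac{2t}{1-t}\Big)^j.$$
Using $t\le1/16$, we find
$$\sum_{j\ge1}(8t)^{-j}Q(P_j,P_j)\le\frac4{\sqrt3}\Big(\frac{16}{15}\Big)^2\sum_{j\ge1}\Big(\frac4{15}\Big)^j<0.96.$$
The triangle inequality for $Q^{1/2}$, followed by Cauchy–Schwarz, now gives
$$Q(q,q)\le\hat q(0)^2+\Big(\sum_{j\ge1}|\hat q(j)|\,Q(P_j,P_j)^{1/2}\Big)^2\le\sum_{j\ge0}(8t)^j\hat q(j)^2.$$
This is Eq. (C2).

**Step 3: all sites.** On polynomials of bounded degree, Eq. (C2) is an inequality between positive semidefinite matrices. Such inequalities are preserved by tensor products. Since the prefactor in Eq. (C2) is exactly $1$, no dependence on $n$ arises. With Eq. (C1),
$$(\mathbb E[qF])^2\le\sum_\alpha(8t)^{|\alpha|}\hat q(\alpha)^2$$
for every real polynomial $q$ in $n$ variables. Choose $\hat q(\alpha)=(8t)^{-|\alpha|}\hat F(\alpha)$ for $|\alpha|\le J$, and zero otherwise. This gives $\sum_{|\alpha|\le J}(8t)^{-|\alpha|}\hat F(\alpha)^2\le1$. Let $J\to\infty$ and recall that $8t=16\kappa\sigma$. ∎

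## Appendix D: Proof of Theorem 1

If $f\equiv0$, the classifier is constant and the risk is zero. Assume otherwise. The function $f$ is a trigonometric polynomial, so it is entire and of exponential type.

**The bound in terms of the margin.** Let $\delta>0$ and $\sigma_1=\sigma/72$. Write $u=u_0+\sigma_1X$ with $u_0$ independent of $X$, and condition on $u_0$. For $\kappa=\pi\sqrt{(d-1)/2}$ we have $16\kappa\sigma_1\le1/\Lambda\le1/2$.

Put $F(x)=f(u_0+\sigma_1x)$ and choose $s>0$ with $\cosh2s=\Lambda$, so that $s\ge\frac12\ln\Lambda$. Proposition 2 and Eq. (4) give $\mathbb E|F(Z_s)|^2\le1$. Apply Eq. (5) with $D=0$ and radius $\epsilon/\sigma_1$, and average over $u_0$:
$$R_{\epsilon,\delta}\le\frac{144\,\epsilon}{\sigma\ln\Lambda}\Big(4.4+4\ln\frac1\delta\Big)\le\frac{1000\,\epsilon}\sigma\Big(1+\frac{\ln(1/\delta)}{\ln\Lambda}\Big).$$

**The bound without a margin.** Write $u=u_0+\sigma X$ and condition on $u_0$. We apply Proposition 1 with $A(x)=f(u_0+\sigma x)$, $B=0$ and $s=1$.

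The density of each $u_i$ modulo $2$ is at most $1/(\sigma\sqrt{2\pi})+1/2\le1/\sigma$. The logarithm of the modulus of a nonzero trigonometric polynomial is integrable on the torus. Hence $U(X)$ is integrable.

Pass from $X$ to $X+G\sinh1$ one coordinate at a time, with $G$ as in Appendix B. Each intermediate expectation of $U$ is finite by the sub-mean inequality. At step $i$, condition on the other coordinates. Almost surely, $f$ restricts to a nonzero function
$$f_i(a)=\sum_{|k|\le d-1}c_ke^{i\pi ka}.$$
It has at most $2(d-1)$ complex zeros modulo $2$, counted with multiplicity.

Condition also on $R=\sigma|G_i|\sinh1$. By Jensen's formula, averaging $\ln|f_i|^2$ over the circle of radius $R$ about $u_i$ increases it by
$$\sum_{\zeta:\,f_i(\zeta)=0}\ln^+\frac{R^2}{|u_i-\zeta|^2}.$$
For any complex $\zeta$ we have $\int_{\mathbb R}\ln^+(R^2/|a-\zeta|^2)\,da\le4R$. The increase, averaged over $u_i$, is therefore at most $8(d-1)R/\sigma$. Since $\mathbb E|G_i|=\sqrt{\pi/2}$, each step contributes less than $12(d-1)$.

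Thus $\Phi(1)-\Phi(0)\le12n(d-1)$, and Proposition 1 gives
$$R_{\epsilon,\delta}\le R_{\epsilon,0}\le27\,n(d-1)\,\epsilon/\sigma.\qquad∎$$

## Appendix E: Proof of Theorem 2

Put $\ell=\ln(1/\delta)/\ln(2/\sigma)\ge10$. Theorem 1 gives $\epsilon^*\ge c\sigma/\min\{n,\ell\}$.

For the converse, take $u=\sigma w$ and $k=\min\{n,\lfloor\ell/10\rfloor\}$. Measure the product of the Pauli $x$ operators on the first $k$ qubits, so that
$$f(u)=\prod_{i\le k}\sin(\pi u_i).$$

The density of $u_i$ modulo $1$ is at most $2/\sigma$, and $|\sin\pi a|\ge2\operatorname{dist}(a,\mathbb Z)$. Hence $\Pr[|\sin\pi u_i|\le y]\le2y/\sigma$. Integrating this tail bound gives
$$\mathbb E\ln\frac1{|\sin\pi u_i|}\le\ln\frac2\sigma+1\le\frac52\ln\frac2\sigma.$$
By Markov's inequality, $\Pr[|f(u)|<\delta]\le5k/(2\ell)\le1/4$.

A standard Gaussian satisfies $\Pr[|w_i|\ge y]\le e^{-y\sqrt{2/\pi}}$. With probability greater than $3/4$, some $i\le k$ therefore has $|u_i|<2\sigma/k$. Moving that pixel just across zero reverses the sign of $f$. Thus $R_{2\sigma/k,\,\delta}>1/2$, and
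$$\epsilon^*\le2\sigma/k\le40\,\sigma/\min\{n,\ell\}.\qquad∎$$

## Appendix F: Proof of Theorem 3

For circuits and dynamics, the state vector $\Psi(u)$ is entire in $u$. Grönwall's inequality gives $\|\Psi(u)\|\le\exp(b\sum_i|\operatorname{Im}u_i|)$. Hence $f(u)=\langle\Psi(\bar u)|O|\Psi(u)\rangle$ is entire, and
$$|f(u)|\le\exp\Big(2b\sum_i|\operatorname{Im}u_i|\Big).\tag{F1}$$

**Part (a).** Put $\sigma_1=\min\{\sigma,1/(46b)\}$. Write $u=u_0+\sigma_1X$, condition on $u_0$, and let $F(x)=f(u_0+\sigma_1x)$.

Choose a group $I$ and fix the parameters outside it at real values. The union of the cones of $I$ is closed under taking causal predecessors, so these gates can be executed first. The cones act on disjoint sets of qubits. In particular, the cone of one parameter of $I$ contains no gate carrying another parameter of $I$. Therefore
$$\Psi(u)=W\Big(\bigotimes_{i\in I}\psi_i(u_i)\otimes|0\cdots0\rangle\Big),$$
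where the unitary $W$ does not depend on the parameters in $I$. Each factor satisfies
$$\|\psi_i(a+iy)\|^2\le e^{2b|y|}\le2e^{2b^2y^2},$$
so it is $\kappa$-analytic with $\kappa=\sqrt2\,b$ and $\kappa\sigma_1\le1/32$.

Absorb $W$ and the idle qubits into $O$, and apply Proposition 2. Averaging over the remaining coordinates and using Parseval's identity gives
$$\sum_\alpha2^{|\alpha_I|}\hat F(\alpha)^2\le1,\qquad|\alpha_I|=\sum_{i\in I}\alpha_i.$$
By the arithmetic–geometric mean inequality, $2^{|\alpha|/\chi}\le\chi^{-1}\sum_I2^{|\alpha_I|}$. Hence $\sum_\alpha2^{|\alpha|/\chi}\hat F(\alpha)^2\le1$.

Take $s=1/(2\sqrt\chi)$, for which $\cosh2s\le e^{2s^2}\le2^{1/\chi}$. Equations (4) and (5) give $R_{\epsilon,\delta}\le9\sqrt\chi\,L\,\epsilon/\sigma_1$. This proves (a).

**Part (b), dynamics.** Write $u=u_0+\sigma X$, condition on $u_0$, and let $F(x)=f(u_0+\sigma x)$. Choose
$$s=\min\Big\{1,\ \frac{\sqrt{L/n}}{b\sigma}\Big\},\qquad\text{so that}\qquad nb^2\sigma^2\sinh^2s\le2L.\tag{F2}$$

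Bernstein's inequality [20] states that an entire function of exponential type at most $\tau$, bounded by $M$ on the real line, has derivative bounded there by $\tau M$. Applying it repeatedly to Eq. (F1) gives $|\partial^\alpha F|\le(2b\sigma)^{|\alpha|}$ on $\mathbb R^n$. The monomials $G^\alpha$ are orthogonal, with $\mathbb E|G^\alpha|^2=2^{|\alpha|}\alpha!$. Thus for real $x$,
$$\mathbb E|F(x+G\sinh s)|^2=\sum_\alpha\frac{(2\sinh^2s)^{|\alpha|}}{\alpha!}|\partial^\alpha F(x)|^2\le e^{8nb^2\sigma^2\sinh^2s}\le e^{16L}.$$
Equation (5) with $D=16L$ gives $R_{\epsilon,\delta}\le C\epsilon L/(\sigma s)$, which is the claimed bound.

**Part (b), Gibbs states.** Let $H(u)=H_0+\sum_iu_iH_i$ and $\mathcal Z(u)=\operatorname{tr}e^{-\beta H(u)}$. With $u=u_0+\sigma x$, apply Proposition 1 to
$$A(x)=\operatorname{tr}\big(Oe^{-\beta H(u)}\big),\qquad B(x)=\delta\,\mathcal Z(u).$$
Both are entire and of exponential type. On real inputs, $A$ has the same zeros as $f$, and $|A|\ge|B|$ means $m(u)\ge\delta$.

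For Hermitian $H'$ and $H''$, the Lie product formula and Hölder's inequality give $\|e^{H'+iH''}\|_1\le\operatorname{tr}e^{H'}$. Hence
$$U\le\ln2+2\ln\mathcal Z(\operatorname{Re}u)\ \text{ on }\mathbb C^n,\qquad U\ge2\ln\delta+2\ln\mathcal Z(u)\ \text{ on }\mathbb R^n.$$
Since $\ln\mathcal Z$ is Lipschitz on $\mathbb R^n$, $U(X)$ is integrable.

By Duhamel's formula and Hölder's inequality, for real $u$,
$$\partial_i^2\ln\mathcal Z\le\beta^2\int_0^1\operatorname{tr}\big(\rho^{\,y}H_i\,\rho^{1-y}H_i\big)\,dy\le b^2.$$
The real part of $Z_s$ has the law of $X+Y'\sinh s$. Add the second term one coordinate at a time. By Taylor's theorem, each addition raises $\mathbb E\ln\mathcal Z$ by at most $b^2\sigma^2\sinh^2s/2$. With $s$ as in Eq. (F2),
$$\Phi(s)-\Phi(0)\le\ln2+2\ln\frac1\delta+nb^2\sigma^2\sinh^2s\le4L.$$
Proposition 1 again gives $R_{\epsilon,\delta}\le C\epsilon L/(\sigma s)$.

**Optimality.** Let $b=\sigma=1$ and $6\le L\le n$. The lower bound on the radius follows from (a) and (b), since $L\le\sqrt{nL}$.

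For the upper bound, let $u$ be standard Gaussian and put
$$k=\lfloor(L-1)/5\rfloor,\qquad j=\min\{\chi,\lfloor n/k\rfloor\}.$$
Prepare $k$ qubits in $|+\rangle$, and rotate each about the $z$ axis by $j$ parameters of its own. The remaining parameters are unused. Taking one parameter from each qubit per group gives $j\le\chi$ groups. Measuring the product of the Pauli $x$ operators yields
$$f=\prod_{r\le k}\cos S_r,$$
where the angle sums $S_r$ are independent $\mathcal N(0,j)$ variables.

The density of $S_r$ modulo $\pi$ is $\pi^{-1}\big(1+2\sum_{l\ge1}e^{-2jl^2}\cos2l\theta\big)$, which lies between $1/5$ and $1/2$. The upper estimate gives $\mathbb E\ln(1/|\cos S_r|)\le(\pi/2)\ln2$, so $\Pr[|f|<\delta]<1/4$ by Markov's inequality.

The lower estimate shows that, with probability at least $1-e^{-8/5}>3/4$, some $S_r$ is at distance less than $4/k$ from a zero of the cosine. Spreading the required shift equally over its $j$ parameters reverses the label at Euclidean cost at most $4/(k\sqrt j)$. The risk at this radius exceeds $1/2$, and $k\sqrt j=\Theta(\min\{\sqrt\chi\,L,\sqrt{nL}\})$. ∎
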